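# Model-Free Optimal Output Feedback via Contraction: Polynomial Sample Complexity in Any State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction metrics yield stable controllers and estimators for stochastic nonlinear systems, but these designs need a model and optimize only an upper bound on the error. We show that contraction, together with Gaussian actuator and sensor noise, makes the optimal steady-state cost itself learnable without a model. The plant is an unknown, partially observed and possibly unstable Lipschitz system that can be made contracting by feedback. Given a stabilizing controller, one trajectory of length $\mathrm{poly}(1/\varepsilon)$ suffices to come within $\varepsilon$ of every nonlinear output feedback with a prescribed stability margin. The learned law uses the last $O(\log(1/\varepsilon))$ inputs and outputs, and neither bound depends on the state dimension. The optimum over all causal policies is also reached with a sample size independent of the state dimension. Without actuator noise, no such polynomial bound exists.

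**Index Terms:** Machine learning, stochastic optimal control, output feedback, contraction theory.

## I. Introduction

A controller for a noisy nonlinear system must keep the state bounded, and it should approach the smallest mean squared error that its sensors allow. Contraction theory [2] handles the first requirement well. In the Neural Stochastic Contraction Metric (NSCM) framework of Tsukamoto, Chung, and Slotine [1], one metric gives a feedback law and another gives an estimator. The second requirement is met only in part, because the quantity minimized in [1] is an upper bound on the error. That construction also needs the dynamics, and [1] closes by asking for a model-free version.

The true optimum appears much harder to reach. It is the value of an infinite-horizon control problem on a space of conditional distributions, where inputs affect both the state and what can be inferred about it. Even estimating a Lipschitz vector field on $\mathbb R^n$ takes a number of samples exponential in $n$.

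We prove that this dependence on $n$ can be removed. Let $J_R^*$ be the best steady-state cost among all output feedback policies, of any form and memory, whose closed loop has stability level $R$ in the sense of (3). From a single trajectory of length $\varepsilon^{-C_R}$ we construct a controller $\hat\pi$ such that

$$J(\hat\pi)\le J_R^*+\varepsilon$$

with probability at least $1-\varepsilon$ (Theorem 2). The exponent depends on $R$, on the contraction, Lipschitz and noise constants, and on the numbers of actuators and sensors. We also show that $J_R^*$ tends to the unrestricted optimum uniformly in $n$ (Theorem 3), and that the polynomial bound fails without actuator noise (Theorem 4).

The offline phase rests on two facts. Contraction forces the conditional law of the state to depend, up to an exponentially small error, on only the last $H$ inputs and outputs (Theorem 1). Actuator and sensor noise make the likelihood of such a window a Gaussian mixture, which can be estimated to exponential accuracy from $e^{O(H)}$ samples. Taking $H=O(\log(1/\varepsilon))$ gives a polynomial bound.

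In the online phase, the controller evaluates a precomputed function of the window. It returns to the given stabilizing controller whenever the window is too large, so the loop is stable even if learning fails.

*Related Work.* Boffi et al. [3] learn stability certificates from data. Near-optimal output feedback can be learned for linear systems [4], [5]. For nonlinear systems, [6], [7] assume full state measurements and a model class of bounded complexity, and [7] already exploits the smoothing effect of Gaussian noise. Sparse sampling [8] is independent of the number of states, but uses a simulator, a discount and quasi-polynomially many samples. For finite episodic partially observed models, [9], [10] give polynomial and quasi-polynomial bounds that grow with the number of states. The closest work is that of Kara, Yüksel and coauthors [11]–[13], who derive near-optimality of finite windows from filter stability or mixing hypotheses. To our knowledge, no polynomial bound independent of the state dimension was known for a nonparametric class of unstable, partially observed plants with an infinite-horizon cost.

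Filter stability is known without a rate for uniformly observable unstable signals [14] and through asymptotic coupling [15]. Dimension-free rates are known for linear signals with log-concave likelihoods [16]. We need an exponential rate for nonlinear dynamics that holds for every data record of bounded power.

Several tools are borrowed. Steering one copy of a system through its noise comes from asymptotic coupling [17]. Exchanging parts of two independent copies goes back to [18], and we weight the exchanges by Barker's rule [19]. Fourier cutoff estimates of Gaussian mixtures are classical [20]. The search in Sec. IV-A is related to the approximate resets of [21].

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\varphi$ for the standard Gaussian density in any dimension. The letters $C$ and $\gamma$ denote large and small positive constants that may change between lines. They depend only on the parameters $\kappa\ge1$, $\lambda\in(0,1)$, $m$ and $p$ below, and on any subscripts shown. **No constant depends on $n$.**

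### A. Plant, Policies, and Cost

Consider

$$x_{k+1}=F(x_k,u_k+w_k,\zeta_k),\qquad y_k=h(x_{k+1})+v_k, \tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. The noises $w_k,v_k$ are standard Gaussian, and the $\zeta_k$ are identically distributed in a separable normed space. All noises and $x_0$ are independent. We assume that $F$ and $h$ are $\kappa$-Lipschitz, that $\|F(0,0,0)\|,\|h(0)\|\le\kappa$, and that $\mathbb E e^{\|\zeta_k\|^2/\kappa^2},\ \mathbb E e^{\|x_0\|^2/\kappa^2}\le2$. Put

$$\nu_k=1+\|w_k\|+\|v_k\|+\|\zeta_k\|.$$

Let $z_k=(u_k,y_k)$. A *word* is a finite sequence $z$ of such pairs, and $\|z\|^2$ is its *energy*. A *policy* chooses $u_k$ as a measurable function of $z_{<k}=(z_0,\dots,z_{k-1})$ and an independent random seed. Its cost is

$$J(\pi)=\limsup_{t\to\infty}\frac1t\sum_{k<t}\mathbb E c_k,\qquad c_k=\|x_k\|^2+\|u_k\|^2. \tag{2}$$

Other positive noise levels and input weights are covered by rescaling $u$, $y$ and $x$. For $R\ge1$, let $\Pi_R$ be the set of policies satisfying

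$$\mathbb E\exp\Big(R^{-2}\sum_{k=j}^{j+\ell-1}c_k\Big)\le e^{\ell},\qquad\forall j\ge0,\ \ell\ge1. \tag{3}$$

Let $J_R^*$ and $J^*$ be the infima of $J$ over $\Pi_R$ and over all policies. The learner records $c_k$ during training, but the deployed controller sees only $u$ and $y$.

**Remark 1.** Sampling $dx=(f(x)+Bu)dt+Gd\mathcal W$ with a zero-order hold gives a plant of the form (1) if $B=GE$ for some $E$. Indeed, on a sampling interval of length $\Delta$ we can write $\mathcal W(t)=\sigma tEw+\zeta(t)$, with $w,\zeta$ independent and Gaussian, whenever $\sigma^2\Delta\|E\|^2\le1$.

### B. Contraction Assumptions

**Assumption 1.** There is a measurable $g$ with $\|g(x,x')\|\le\kappa\|x-x'\|$ such that, for all sequences $a_k,\zeta_k$, the solutions of

$$x_{k+1}=F(x_k,a_k+g(x_k,x_k'),\zeta_k),\qquad x'_{k+1}=F(x'_k,a_k,\zeta_k) \tag{4}$$

satisfy $\|x_k-x_k'\|\le\kappa\lambda^k\|x_0-x_0'\|$.

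**Assumption 2.** A measurable *baseline* $\mathcal K$ maps words to inputs, with $\sum_{k\le\ell}\|\mathcal K(z_{<k})\|^2\le\kappa^2\|z\|^2$ for each word $z$ of length $\ell$. If $u_k=\mathcal K(z_{<k})+d_k$, then for all values of $x_0$, the noises and the $d_k$,

$$\|x_k\|+\|\mathcal K(z_{<k})\|\le\kappa\lambda^k\|x_0\|+\kappa\sum_{i<k}\lambda^{k-i}(\nu_i+\|d_i\|). \tag{5}$$

The learner knows $\kappa,\lambda$ and can run $\mathcal K$. It does not know $F$, $h$, $g$, $n$ or the law of $\zeta$. Both assumptions follow from discrete-time versions of the two metric conditions of [1].

**Proposition 1.** Let $F=f(x)+Ba+G\zeta$ with $f(0)=0$ and $h(0)=0$. Write $f(x)-f(x')=\mathsf A(x,x')(x-x')$ and $h(x)-h(x')=\mathsf C(x,x')(x-x')$. For bounded gains $K_c,K_e$, take $g=-K_c(x,x')(x-x')$ and

$$\hat x_{k+1}=f(\hat x_k)+Bu_k+K_e(\hat x_k)(y_{k-1}-h(\hat x_k)),$$

with $\hat x_0=0$ and no correction at $k=0$. Suppose that $g(\cdot,0)$ is Lipschitz, and that metrics $I\preceq M(x,x'),W(\hat x)\preceq\chi I$ satisfy

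$$(\mathsf A-BK_c)^TM_+(\mathsf A-BK_c)\preceq\lambda_0^2M,\qquad(\mathsf A-K_e\mathsf C)^TW_+(\mathsf A-K_e\mathsf C)\preceq\lambda_0^2W$$

for some $\lambda_0<1$ and all states, inputs and noise values. Here $M_+,W_+$ are the values at the next step of (4) and of the estimator. Then Assumptions 1 and 2 hold with $\mathcal K(z_{<k})=g(\hat x_k,0)$, with constants determined by $\chi$, $\lambda_0$ and the norm and Lipschitz bounds.

*Proof:* The first inequality gives Assumption 1. The second shows that $\|x_k-\hat x_k\|_W$ contracts by $\lambda_0$ at each step after the first, up to a multiple of $\|w_k\|+\|\zeta_k\|+\|v_{k-1}\|$. Every word is produced by the trajectory $x\equiv0$ with $w=-u$, $v=y$, $\zeta=0$. The error bound applied to this trajectory gives the finite gain of $\mathcal K$.

The map $x\mapsto f(x)+Bg(x,0)$ is Lipschitz and halves $\|x\|$ in a fixed number of steps. Comparing perturbed and unperturbed trajectories over that many steps shows that it is exponentially input-to-state stable. Treating the estimation error as an input gives (5). ∎

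**Example 1.** If $F$ is $\lambda$-Lipschitz in $x$, take $g=0$ and $\mathcal K=0$. For an unstable example, let

$$F=A_0x+B(a+\phi_1(x))+\zeta,\qquad h=C_0x+\phi_2(x),$$

where $(A_0,B,C_0)$ is stabilizable and detectable and $\phi_1,\phi_2$ are unknown bounded Lipschitz functions on $\mathbb R^n$. A linear observer-based controller is a baseline, and $g=-K_c(x-x')+\phi_1(x')-\phi_1(x)$ works for any stabilizing gain $K_c$.

### C. Energy and Likelihood Bounds

Our controllers run in *phases*. A *baseline phase* restarts $\mathcal K$ from the empty word and adds $d_k$, which is zero unless stated otherwise. There we put $\mu_k=\|d_k\|$. A *free phase* uses arbitrary inputs. There we put $\mu_k^2=\|u_k\|^2+\|y_{k-1}\|^2$, omitting $y_{k-1}$ at the first step. With $\beta=\sqrt\lambda$, define

$$\mathcal M_k=\sum_{i\le k}\beta^{k-i}\mu_i^2,\qquad\mathcal N_k=\beta^k\|x_0\|^2+\sum_{i<k}\beta^{k-i}\nu_i^2.$$

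A sum of $\ell$ consecutive $\mathcal N_k$ combines independent sub-exponential variables with bounded weights of total at most $C\ell$. Hence

$$\mathbb E\exp\Big(\gamma\sum_{k=j}^{j+\ell-1}\mathcal N_k\Big)\le e^\ell. \tag{6}$$

The same argument places every controller with an exponential input-to-state bound such as (5) in some $\Pi_R$.

**Lemma 1.** Along every trajectory and for $j\le k$,

$$\|x_k\|\le\kappa\lambda^{k-j}\|x_j\|+C\sum_{i=j}^{k-1}\lambda^{k-i}(\|z_i\|+\nu_i). \tag{7}$$

There is also a constant $\tau$ such that, if any $\tau$ consecutive steps contain at most ten phase changes, then

$$c_k+\|y_{k-1}\|^2\le C(\mathcal M_k+\mathcal N_k). \tag{8}$$

*Proof:* The same states arise from zero input, actuator noise $u_i+w_i$ and sensor noise $-h(x_{i+1})$. The data then vanish, and so does the output of $\mathcal K$. Thus (5) gives (7).

In a phase beginning at $j$ we have

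$$\|x_k\|\le C\lambda^{k-j}\|x_j\|+C\sum_{i=j}^{k-1}\lambda^{k-i}(\mu_i+\nu_i).$$

For a baseline phase this is (5). For a free phase, use (7) up to $k-1$ and the Lipschitz bound for the last step. Composing these bounds costs a factor $C$ per phase change. If $C^{10/\tau}\lambda\le\beta$, the same estimate therefore holds from time zero with $\beta$ in place of $\lambda$. Bound $u_k$ by (5) or by $\mu_k$, bound $y_{k-1}$ by (1), and apply Cauchy–Schwarz. ∎

All controllers below meet the switching condition once their block lengths exceed $\tau$.

For a state $x$ and a word $z$ of length $\ell$, run (1) from $x_0=x$ with the inputs of $z$, and define $v_i=y_i-h(x_{i+1})$. The likelihood is $L^x(z)=\mathbb E\varphi(v)$. Let $Q^{x,z}$ be the law of $(w,\zeta)$ reweighted by $\varphi(v)/L^x(z)$.

These objects also describe closed loops. Condition on the seed and on the full past up to a time when the state is $x$. By Bayes' rule, the next $\ell$ outputs have density $L^x(z)$, evaluated at the inputs the policy assigns to them. Given $z$, the noises have law $Q^{x,z}$.

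**Lemma 2.** Let $A\ge1$ and $\|x\|^2,\|z\|^2\le A\ell$. With $S=\sum_{i\le\ell}\|x_i\|^2+\sum_{i<\ell}\nu_i^2$,

$$e^{-C_A\ell}\le L^x(z)\le1,\qquad Q^{x,z}[e^{\gamma S}]\le e^{C_A\ell}.$$

In particular, $Q^{x,z}[S^2]\le C_A\ell^2$.

*Proof:* The upper bound follows from $\varphi\le1$. For the lower bound, change the law of the noise so that $u_i+w_i=\bar u_i+\tilde w_i$. Here $\tilde w_i$ is standard Gaussian, and $\bar u_i$ is the output of $\mathcal K$ fed with the earlier pairs $(\bar u_t,h(x_{t+1}))$. The relative entropy of this change is $\frac12\tilde{\mathbb E}\sum\|\bar u_i-u_i\|^2$. Jensen's inequality and (5) give

$$\log L^x(z)\ge-\tfrac12\tilde{\mathbb E}\sum_{i<\ell}\big(\|\bar u_i-u_i\|^2+\|v_i\|^2+p\log2\pi\big)\ge-C_A\ell.$$

So the density of $Q^{x,z}$ is at most $e^{C_A\ell-\|v\|^2/2}$. By (7), $S\le C(A\ell+\|v\|^2+\|w\|^2+\sum\|\zeta_i\|^2)$, which gives the exponential moment for small $\gamma$. ∎

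## III. Finite-Memory Models

This section shows that a short window of data predicts the next output and the current cost, and that these predictions can be learned. For a word $s$ of length $\ell$, let

$$q^x(y|s,u)=\frac{L^x(s,u,y)}{L^x(s)},\qquad c^x(s)=Q^{x,s}[\|x_\ell\|^2].$$

### A. Forgetting for Every Data Record of Bounded Power

**Theorem 1.** Let $A\ge1$, let $s$ have length $\ell$, and suppose $\|x\|^2,\|x'\|^2,\|s\|^2\le A\ell$. If $|\psi(\xi)-\psi(\xi')|\le\|\xi-\xi'\|(1+\|\xi\|+\|\xi'\|)$ for all $\xi,\xi'$, then

$$\big|Q^{x,s}[\psi(x_\ell)]-Q^{x',s}[\psi(x_\ell)]\big|\le C_Ae^{-\gamma_A\ell}. \tag{9}$$

The same bound holds for $|c^x(s)-c^{x'}(s)|$ and, for every $u$, for $\|q^x(\cdot|s,u)-q^{x'}(\cdot|s,u)\|_{L^1}$.

*Proof:* Work under $Q=Q^{x,s}\otimes Q^{x',s}$, with primes marking the second copy, and let $\Delta=\psi(x_\ell)-\psi(x'_\ell)$. We construct weights under which $\Delta$ has almost zero mean, and then combine them to approximate the constant 1.

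*Step 1: exchanging futures.* For $j<\ell$, let the map $\Sigma_j$ keep all noises of index below $j$. For $i\ge j$, it sets recursively

$$\tilde w_i=w_i'+g(\tilde x_i,x_i'),\quad\tilde\zeta_i=\zeta_i',\qquad\tilde w_i'=w_i-g(x_i,\tilde x_i'),\quad\tilde\zeta_i'=\zeta_i,$$

where $\tilde x,\tilde x'$ are the states generated by the new noises. Assumption 1 gives

$$\|\tilde x_i-x_i'\|,\ \|\tilde x_i'-x_i\|\le\kappa\lambda^{i-j}\|x_j-x_j'\|. \tag{10}$$

Induction on $i$ shows that $\Sigma_j$ is an involution. It is an exchange of coordinates followed by translations that depend only on earlier coordinates. It therefore preserves the product of Lebesgue measure in $(w,w')$ and the prior law of $(\zeta,\zeta')$. With respect to this measure, $Q$ has density proportional to $e^{-\sum_i\mathcal H_i}$, where

$$\mathcal H_i=\tfrac12(\|w_i\|^2+\|v_i\|^2+\|w_i'\|^2+\|v_i'\|^2).$$

Let $b_i=\sum_{t=i}^{\ell-1}\lambda^{t-i}(\nu_t+\nu_t')$. By Lemma 2 and Young's inequality, there is $\rho$ depending on $A$ such that

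$$\sum_{i<\ell}(\|x_i-x_i'\|^2+b_i^2)\le\rho^2\ell/2 \tag{11}$$

with $Q$-probability at least $1-e^{-\ell}$. Put $E_j=\{\|x_j-x_j'\|\le\rho\}$ and, for $j<i\le\ell$,

$$\omega_{j,i}=\mathbf 1_{E_j}\Big(1+\exp\sum_{t=j}^{i-1}(\mathcal H_t\circ\Sigma_j-\mathcal H_t)\Big)^{-1},\qquad\omega_j=\omega_{j,\ell}.$$

The measure $\omega_jQ$ is invariant under $\Sigma_j$, and $\omega_{j,i}$ depends only on noises of index below $i$. On $E_j$, (10) gives $|\mathcal H_t\circ\Sigma_j-\mathcal H_t|\le C_A\lambda^{t-j}(\nu_t+\nu_t')$. Hence, for $j<i<\ell$ and $j<\ell$ respectively,

$$|\omega_j-\omega_{j,i}|\le C_A\lambda^{i-j}b_i,\qquad\omega_j\ge\tfrac12e^{-C_Ab_j}\mathbf 1_{E_j}. \tag{12}$$

Let $Y=(1+\|x_\ell\|+\|x'_\ell\|)^2$. If a bounded variable $\alpha$ depends only on noises of index below $j$, invariance and (10) yield

$$|Q[\alpha\omega_j\Delta]|=\tfrac12|Q[\alpha\omega_j(\Delta+\Delta\circ\Sigma_j)]|\le C_A\lambda^{\ell-j}Q[|\alpha|Y]. \tag{13}$$

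*Step 2: combining the weights.* For $0<\eta\le(1-\lambda)/4$, define

$$\alpha_i=\eta\Big(1-\sum_{j<i}\alpha_j\omega_{j,i}\Big),\quad r_i=1-\sum_{j<i}\alpha_j\omega_j,\quad\sigma_i=\sum_{j<i}\lambda^{i-j}|\alpha_j|,$$

and $U_i=|r_i|+\eta^{1/3}\sigma_i$. Each $\alpha_j$ is admissible in (13). Since $1=r_\ell+\sum_j\alpha_j\omega_j$,

$$|Q[\Delta]|\le C_A\eta^{-1/3}Q[U_\ell Y]. \tag{14}$$

By (12), $|\alpha_i-\eta r_i|\le C_A\eta b_i\sigma_i$. Therefore

$$|r_{i+1}|\le(1-\eta\omega_i)|r_i|+C_A\eta b_i\sigma_i,\qquad\sigma_{i+1}\le\lambda\sigma_i+\eta|r_i|+C_A\eta b_i\sigma_i.$$

In the resulting bound for $U_{i+1}$, the coefficient of $|r_i|$ is $1-\eta\omega_i+\eta^{4/3}$. The coefficient of $\eta^{1/3}\sigma_i$ is at most $\lambda+C_A\eta^{2/3}b_i\le\frac{1+\lambda}2+C_A\eta^{4/3}b_i^2$. Thus

$$U_{i+1}\le(1-\eta\omega_i+C_A\eta^{4/3}b_i^2)U_i.$$

On the event (11), at least half of the indices satisfy both $E_i$ and $b_i\le\rho$. So $\sum\omega_i\ge\gamma_A\ell$, and a small enough $\eta$ gives $U_\ell\le e^{-\gamma_A\ell}$ there. Everywhere, induction gives $1+\sum_{j<i}|\alpha_j|\le(1+\eta)^i$, so $U_\ell\le2e^{\ell/4}$. Since $Q[Y^2]\le C_A\ell^2$, Cauchy–Schwarz in (14) proves (9).

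For $c^x$, take $\psi=\|\cdot\|^2$. For $q^x$, note that $\xi\mapsto\int\phi(y)L^\xi(u,y)dy$ is $\kappa^2$-Lipschitz whenever $|\phi|\le1$. ∎

### B. Learning from One Trajectory

Run $N$ consecutive baseline phases of length $H+1$, with independent standard Gaussian $d_k$. By (8), the states of this run are uniformly sub-Gaussian.

**Proposition 2.** Let $A\ge1$, $H\ge C_A$ and $N=\lceil e^{C_AH}\rceil$. From this run one can construct a density $\hat q(y|s,u)$ and a cost $\hat c(s,u)\in[0,H^2/2]$, both continuous in $(s,u)$, with the following property. With probability at least $1-C_Ae^{-\gamma_AH}$,

$$\|\hat q(\cdot|s,u)-q^x(\cdot|s,u)\|_{L^1}+|\hat c(s,u)-c^x(s)|\le C_Ae^{-\gamma_AH} \tag{15}$$

for all $x$, $u$ and words $s$ of length $H$ with $\|x\|^2,\|u\|^2,\|s\|^2\le AH$.

*Proof:* In block $i$, let $X_i$ be the initial state, $Z_i$ the word, $d^{(i)}$ the added input, and $\xi_i$ the squared norm of the state after $H$ steps. Both $\xi_i$ and $I_i=\mathbf 1\{\|X_i\|^2\le H\}$ are known from the recorded costs. Markov's inequality gives $\sum I_i\ge N/2$ except with probability $Ce^{-\gamma H}$. For $j=0,1$ and words $z$ of length $H+1$, we estimate

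$$\Gamma_j(z)=\frac1N\sum_iI_i\,L^{X_i}(z)\,Q^{X_i,z}[\|x_H\|^{2j}].$$

*Step 1: bias.* By (7), $\Gamma_j(z)\le C(H+\|z\|^2)$. In the likelihood, integrate over $a=u+w$ in place of $w$. The states then depend only on $(a,\zeta)$, and $z$ enters only through $\varphi(u-a)\varphi(v)$. So $\Gamma_j$ is the convolution of $\varphi$ with a positive measure.

It follows that $\tilde\Gamma_j=\Gamma_je^{-\|z\|^2/2}$ is a positive mixture of Gaussians with covariance $I/2$. Its mass is at most $C^H$, so its Fourier transform is bounded by $C^He^{-\|\omega\|^2/4}$. Its mass outside the ball $B_r$ of radius $r$ is at most $C^He^{-r^2/4}$.

Let $\mathsf S_r$ be the kernel with Fourier transform $\mathbf 1_{B_r}$. In dimension $O(H)$ we have $\|\mathsf S_r\|_\infty\le\operatorname{vol}(B_r)\le C^He^{r^2/8}$. Fourier inversion now gives

$$\|\mathsf S_r*(\tilde\Gamma_j\mathbf 1_{B_r})-\tilde\Gamma_j\|_\infty\le C^He^{-r^2/8}. \tag{16}$$

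*Step 2: fluctuation.* Define

$$\hat\Gamma_j(z)=\frac{e^{\|z\|^2/2}}N\sum_iI_i\mathbf 1_{B_r}(Z_i)\frac{\xi_i^{\,j}e^{-\|Z_i\|^2/2}}{\varphi(d^{(i)})}\mathsf S_r(z-Z_i). \tag{17}$$

Given the past, $Z_i$ has density $L^{X_i}(z)\varphi(d(z))$, where $d_k(z)=u_k-\mathcal K(z_{<k})$. The finite gain of $\mathcal K$ gives $1/\varphi(d(z))\le e^{C(H+r^2)}$ on $B_r$.

The Fourier transform of $e^{-\|z\|^2/2}\hat\Gamma_j-\mathsf S_r*(\tilde\Gamma_j\mathbf 1_{B_r})$ vanishes outside $B_r$. At each frequency in $B_r$, it is an average of $N$ martingale differences with second moments at most $e^{C(H+r^2)}$. Integrating over frequencies bounds the expected supremum norm of this function by $e^{C(H+r^2)}/\sqrt N$.

*Step 3: normalization.* By Lemma 2, there is a ball $\mathcal Y$ of squared radius $C_AH$ whose complement has mass at most $e^{-H}$ under every $q^x(\cdot|s,u)$ in the stated range. The same lemma lets us choose $\delta=e^{-C_AH}$ with $\delta\operatorname{vol}(\mathcal Y)\le e^{-H}L^x(s)$ throughout that range.

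Choose $r^2/H$ large, and then $(\log N)/H$ large. Steps 1 and 2 give $|\hat\Gamma_j-\Gamma_j|\le\delta$ for all such $(s,u)$ and all $y\in\mathcal Y$, except with probability $e^{-H}$. Put

$$\mathcal Z=\int_{\mathcal Y}(\hat\Gamma_0^++\delta)dy,\qquad\hat q=\frac{(\hat\Gamma_0^++\delta)\mathbf 1_{\mathcal Y}}{\mathcal Z},\qquad\hat c=\frac1{\mathcal Z}\int_{\mathcal Y}\hat\Gamma_1dy,$$

and clip $\hat c$ to $[0,H^2/2]$. These are within $C_AHe^{-H/2}$ of $\Gamma_0/\int\Gamma_0dy$ in $L^1$, and of $\int\Gamma_1dy/\int\Gamma_0dy$. Here we used Cauchy–Schwarz and Lemma 2 for the part of $\Gamma_1$ outside $\mathcal Y$. The two ratios are convex combinations of $q^{X_i}$ and $c^{X_i}$ over blocks with $I_i=1$, so Theorem 1 gives (15). ∎

## IV. Near-Optimal Output Feedback

Accurate predictions suffice for planning over a finite horizon. Over an infinite horizon, a competing policy might also profit indefinitely from information gathered earlier. We first show that such an advantage can be reproduced quickly.

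### A. Synchronization with a Competing Policy

Fix $A\ge1$, a penalty $D\ge1$ and integers $\ell<T$. A *reference* consists of a state $x^*$ with $\|x^*\|^2\le A\ell$, a deterministic policy $\varrho$, and a time $\theta\in[\ell,T]$. We require that $\{\theta\le k\}$ is determined by $z_{<k}$, and that

$$\|z_{<k}\|^2+\|u_k\|^2\le Ak\quad\text{for }\ell\le k<\theta. \tag{18}$$

Its penalized cost is $\Phi=\sum_{\ell\le k<\theta}c_k+D(T-\theta)$.

A *trial* is a baseline phase of $\ell$ steps followed by $\ell$ steps of $\varrho$, started from the empty word. If the energy of this word plus the squared next input would exceed $A\ell$, a new baseline phase fills the rest of the trial. Thus $\sum\mu_k^2\le A\ell$ in each trial.

A completed trial is *accepted* if its word lies in a set $\mathcal G$. In that case $\varrho$ continues until $\theta$, and $\Phi$ is evaluated on this run. A *search* repeats trials until one is accepted or $K$ have failed.

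**Lemma 3.** There is $K=\lceil e^{C_A\ell}\rceil$ such that the following holds for $\ell\ge C_A$ and $T\ge2\ell K$. Suppose $\mathbb E\Phi\le\bar JT$ when $\varrho$ runs from $x^*$, where $0<4\bar J<D$. Then $\mathcal G$ can be chosen so that a search begun at a fixed time $j$, with $\mathcal M_{j-1}\le1$ and (8) in force, fails with probability at most $2e^{-\ell}$, and

$$\mathbb E[\Phi;\text{acceptance}]\le\bar JT+C_ADTe^{-\gamma_A\ell}. \tag{19}$$

*Proof:* Write $\mathbb P^x,\mathbb E^x$ for a run of $\varrho$ from $x$. Let $\mathcal G$ consist of its words $s$ of length $\ell$ with $\mathbb E^{x^*}[\Phi|s]\le(1+e^{-\ell})\bar JT$. Markov's inequality gives $\mathbb P^{x^*}(\mathcal G)\ge e^{-\ell}/2$.

A word with $\theta=\ell$ has $\Phi\ge DT/2>2\bar JT$. So all words in $\mathcal G$ satisfy (18) at $k=\ell$, and none of them interrupts a trial. By Lemma 2, $L^x\ge e^{-C_A\ell}L^{x^*}$ on $\mathcal G$ whenever $\|x\|^2\le A\ell$. Hence $\mathbb P^x(\mathcal G)\ge\varpi:=e^{-C_A\ell}$ for such $x$. Choose $K$ with $(1-\varpi/2)^K\le e^{-\ell}$.

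During the search, $\|x_k\|^2\le C(A\ell+\mathcal N_k)$ by (8). A union bound gives $A'\ge A$, depending on $A$, such that all these states satisfy $\|x_k\|^2\le A'\ell$ except with probability $e^{-\ell}$. If a trial starts at such a state and $\ell$ is large, (5) shows that its midpoint satisfies $\|x\|^2\le A\ell$ with conditional probability at least $1/2$. This proves the failure bound.

Now condition on an accepted word $s$ and a midpoint $x$ with $\|x\|^2\le A'\ell$. Compare the continuations from $x$ and $x^*$. By (18) and Theorem 1 at level $A'$, their next-output laws and conditional costs differ by at most $C_Ae^{-\gamma_Ak}$ at each $k\in[\ell,\theta)$. We can therefore couple their data until $\theta$, except with probability $C_Ae^{-\gamma_A\ell}$.

In $\Phi$, replace each $c_k$ by its conditional expectation given $z_{<k}$. This preserves the mean. On the coupled event, the two resulting sums differ by at most $C_Ae^{-\gamma_A\ell}$. For the other event we use the dual form of Doob's inequality,

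$$\Big\|\sum_k\mathbb E[\xi_k|\mathcal F_k]\Big\|_2\le2\Big\|\sum_k\xi_k\Big\|_2\qquad(\xi_k\ge0).$$

With (7), (18) and Lemma 2, it bounds the $L^2$ norm of each sum by $C_ADT$. Cauchy–Schwarz then gives $\mathbb E^x[\Phi|s]\le\bar JT+C_ADTe^{-\gamma_A\ell}$.

Finally, acceptance from a midpoint with $\|x\|^2>A'\ell$ has probability at most $e^{-\ell}$. The search and continuation last at most $2T$ steps, with $\sum\mu_k^2\le2AT$. By (8), $\|\Phi\mathbf 1_{\text{acceptance}}\|_2\le C_ADT$, so this event contributes at most $C_ADTe^{-\ell/2}$. ∎

### B. The Learned Controller

Let $\mathcal B$ be the set of words of length $H$ with energy at most $\Lambda H$. Put $V_T=0$, and $V_t(s)=H^2(T-t)$ for $s\notin\mathcal B$. For $s\in\mathcal B$, let

$$V_t(s)=\min_{\|u\|^2\le\Lambda H}\Big\{\hat c(s,u)+\|u\|^2+\int V_{t+1}(s^+)\hat q(y|s,u)dy\Big\}, \tag{20}$$

where $s^+$ drops the oldest pair of $s$ and appends $(u,y)$.

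For $H\ge2\Lambda$ we have $0\le V_t\le H^2(T-t)$. Induction and Fatou's lemma show that $V_t$ and the minimized expression are lower semicontinuous. A Borel minimizer $\phi_t(s)$ over the compact input set therefore exists [22, Prop. 7.33].

> **Algorithm 1**
>
> *Offline*
> 1. Run the $N$ blocks of Sec. III-B and compute $\hat q,\hat c$.
> 2. Solve (20) for $\phi_0,\dots,\phi_{T-1}$.
>
> *Online, repeated in episodes of length $2H+T$*
>
> 3. Run a baseline phase for $2H$ steps.
> 4. For $t=0,\dots,T-1$, let $s_t$ be the last $H$ pairs and apply $\phi_t(s_t)$. At the first $t$ with $s_t\notin\mathcal B$, run a baseline phase until the episode ends instead.

**Theorem 2.** Suppose Assumptions 1 and 2 hold, and let $R\ge1$ and $\varepsilon\in(0,1/2)$. The parameters of Algorithm 1 can be chosen from $(\varepsilon,R,\kappa,\lambda,m,p)$ alone, with

$$H\le C_R\log(1/\varepsilon),\qquad N(H+1)\le\varepsilon^{-C_R},\qquad T\le\varepsilon^{-C_R},$$

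so that its controller $\hat\pi$ has the following properties.

1. For every outcome of training, $c_k\le C_R(H+\mathcal N_k)$ at all times.
2. With probability at least $1-\varepsilon$ over training, $J(\hat\pi)\le J_R^*+\varepsilon$.

*Proof:* It suffices to treat small $\varepsilon$. Let $e_k=c_k+\|y_k\|^2$. By (1) and (3), there is $A\ge2$, depending on $R$, such that every $\pi\in\Pi_R$ satisfies

$$\mathbb P\Big(\sum_{i=j}^{j+k}e_i>Ak/2\Big)\le e^{-k},\qquad\forall j\ge0,\ k\ge1. \tag{21}$$

Set $\Lambda=(C_1+1)A$, where $C_1$ is the constant found in Step 4. It depends only on $\kappa,\lambda,m,p$.

*Step 1: stability and parameters.* Fix an episode. Call a rule *guarded* if it agrees with $\hat\pi$ except that, in this episode, it replaces $\phi_t$ by any causal choice with $\|u\|^2\le\Lambda H$. Treat the steps before the exit from $\mathcal B$ as one free phase. Then $\mu_k^2\le2\Lambda H$, and (8) gives $c_k\le C(\Lambda H+\mathcal N_k)$.

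This proves the first claim. It also gives $A_*\ge\Lambda$ such that, for every guarded rule and large $H$,

$$\mathbb P(\|x_k\|^2>A_*H)\le e^{-H},\qquad\mathbb E(c_k-H^2)^+\le e^{-H}. \tag{22}$$

Let $\gamma_*\le1/2$ be at most the rates in Lemma 3 at level $A$ and Proposition 2 at level $A_*$. Choose

$$\ell=\Big\lceil\frac{2\log(1/\varepsilon)}{\gamma_*}\Big\rceil,\qquad T=\Big\lceil\frac{2\ell K}{\varepsilon^2}\Big\rceil,\qquad H=\Big\lceil\frac{\ell+\log T}{\gamma_*}\Big\rceil,$$

and take $N$ from Proposition 2. These have the stated sizes, and $Te^{-\gamma_*H}\le e^{-\ell}\le e^{-\gamma_*\ell}\le\varepsilon^2$. Fix training data satisfying (15) at level $A_*$, which occurs with probability at least $1-\varepsilon$. Below, $\mathcal E$ denotes error terms bounded by $C_RH^2\varepsilon^2T$.

*Step 2: optimality among guarded rules.* Count $t$ from the start of line 4 of Algorithm 1. Let $\vartheta$ be the exit time from $\mathcal B$, capped at $T$, and put

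$$\Psi=\sum_{t<\vartheta}c_t+H^2(T-\vartheta).$$

Condition on the seed, the full past up to $t-H$, and the data since then. On $\{t<\vartheta,\ \|x_{t-H}\|^2\le A_*H\}$, (15) shows that the conditional mean of $c_t+V_{t+1}(s_{t+1})$ is within $C_RTH^2e^{-\gamma_*H}$ of the expression in (20) at $(s_t,u_t)$. By (22), larger values of $x_{t-H}$ contribute an error of no greater order.

Telescoping up to $\vartheta$ gives $\mathbb E\Psi\ge\mathbb EV_0(s_0)-\mathcal E$ for every guarded rule, and $\mathbb E\Psi\le\mathbb EV_0(s_0)+\mathcal E$ for $\hat\pi$. It remains to find one guarded rule with small $\mathbb E\Psi$.

*Step 3: a reference.* Let $\pi\in\Pi_R$, so that $J(\pi)\le R^2$. Choose $j$ with $\mathbb E\sum_{k<T}c_{j+k}\le(J(\pi)+\varepsilon)T$, and count time from $j$.

Let $\theta$ be the first $k\ge\ell$ at which the energy of the last $\min(k,H)$ pairs, plus $\|u_k\|^2$, exceeds $A\min(k,H)/2$. Cap $\theta$ at $T$. Covering a word by windows of length $H$ gives (18). By (21), the probability that $\theta<T$ or $\|x_j\|^2>A\ell$ is at most $Ce^{-\ell}+Te^{-H}\le C\varepsilon^2$.

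Take $D=H^2$. Given the seed and the full past at time $j$, the continuation of $\pi$ is a deterministic policy from a fixed state. By averaging, some value of this conditioning gives a reference with $\mathbb E\Phi\le(J(\pi)+2\varepsilon)T$.

*Step 4: imitation.* Start the search of Lemma 3 at $t=0$. From time $-H$ onward, earlier episodes contribute at most $C\Lambda H\beta^H\le1$ to $\mathcal M_k$. Each trial has $\sum\mu_k^2\le A\ell$, and $\ell\le H$.

By (6) and (8), there is therefore a constant $C_1$, independent of $\Lambda$, with the following property. Except with probability $CTe^{-H}$, each window met during the search, together with the next input, has energy at most $C_1AH$. After acceptance and before $\theta$, the run of $\varrho$ adds at most $AH/2$ to any window.

Make this policy guarded by clipping its inputs and switching to the baseline on exit from $\mathcal B$. Except with probability $C\varepsilon^2$, the search succeeds and these changes have no effect before $\theta$. The search lasts at most $2\ell K\le\varepsilon^2T$ steps. By (22), we may charge $H^2$ for each search step, each step after $\theta$, and each step on the exceptional event. Then (19) gives

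$$\mathbb E\Psi\le(J(\pi)+2\varepsilon)T+\mathcal E.$$

By Step 2, the same bound holds for $\hat\pi$. Its true expected cost in the episode exceeds $\mathbb E\Psi$ by at most $C_RH^2+Te^{-H}$, which is again an error $\mathcal E$. Since $H^2\varepsilon\to0$, we obtain $J(\hat\pi)\le J(\pi)+3\varepsilon$ for every $\pi\in\Pi_R$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎

### C. The Unrestricted Optimum

If some exponentially input-to-state stable controller is optimal, Theorem 2 already competes with $J^*$. The next result needs no such hypothesis.

**Theorem 3.** Under Assumptions 1 and 2, for every $\varepsilon\in(0,1/2)$ there is $R$, depending only on $(\varepsilon,\kappa,\lambda,m,p)$, such that $J_R^*\le J^*+\varepsilon$. Hence Algorithm 1 attains $J^*+2\varepsilon$, with probability at least $1-\varepsilon$, from a trajectory whose length is independent of $n$.

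*Proof:* The baseline shows that $J^*\le C$. Take $\varepsilon$ small and a policy $\pi$ with $J(\pi)\le J^*+\varepsilon$. Set $A=\varepsilon^{-2}$ and $D=\varepsilon^{-1}$. Choose $\ell$ so that Lemma 3 applies, with failure probability at most $\varepsilon$ and with error at most $\varepsilon T$ in (19). Then take $T_0$ large in terms of $\varepsilon,\ell,K$.

Let $j$ be independent and uniform on a very long initial time interval, so that $\mathbb Ee_j\le C$ under $\pi$. We have

$$\sum_{i\ge0}2^i\varepsilon T_0\,\mathbb P(e_j>2^i\varepsilon T_0)\le2\mathbb Ee_j.$$

Thus some $T=2^iT_0$ with $i\le C\varepsilon^{-3}$ satisfies $T\,\mathbb P(e_j>\varepsilon T)\le\varepsilon^2$. We take the interval long enough that boundary effects are negligible for all these candidates.

The Hardy–Littlewood maximal inequality states that, for a finite nonnegative sequence, at most $a^{-1}\sum e_i$ starting points have a forward average exceeding $a$. Together with a union bound, it shows that except with probability $C\varepsilon^2$,

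$$e_{j+k}\le\varepsilon T,\qquad\sum_{i\le k}e_{j+i}\le A(k+1)/2,\qquad0\le k\le T.$$

Count time from $j$. Let $\theta$ be the first $k\ge\ell$ at which the inequality in (18) fails or $\|u_k\|^2+\|y_{k-1}\|^2>2\varepsilon T$, capped at $T$. Conditioning as in Step 3 above gives a reference with $\mathbb E\Phi\le(J^*+C\varepsilon)T$.

Now repeat the following with period $T$. Run a baseline phase for $\lceil\sqrt T\rceil$ steps, then search. After acceptance, follow $\varrho$ until $\theta$ or the end of the period. Fill any remaining time with a baseline phase. For large $T_0$, this policy has $\mu_k^2\le2\varepsilon T$, and each search starts with $\mathcal M\le1$. By (6) and (8), it belongs to $\Pi_R$ with $R^2=CT$.

By (19), the steps spent following $\varrho$ after acceptance cost at most $(J^*+C\varepsilon)T$ per period in expectation. Since $T-\theta\le\varepsilon\Phi$, the expected number of other steps is at most $C\varepsilon T$. Over those steps, the sum of $\mathcal M_k$ is at most $C(\varepsilon T+KA\ell)\le C\varepsilon T$. By Cauchy–Schwarz, the expected sum of $\mathcal N_k$ is at most $C\sqrt\varepsilon\,T$. Now (8) gives $J_R^*\le J^*+C\sqrt\varepsilon$, and we rename $\varepsilon$. ∎

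## V. An Example without Actuator Noise

Actuator noise supplies the smoothness in the input variables used in Proposition 2. The following family shows that contraction alone does not suffice.

**Theorem 4.** Let $w_k=0$ in (1), with $m=p=1$, $\lambda=1/2$, $R=2$ and $\kappa$ a large absolute constant. Suppose a learner attains $J_R^*+\varepsilon$ with probability at least $1/2$ on every plant satisfying the remaining assumptions. Then it needs $\exp(\gamma\log^2(1/\varepsilon))$ training steps for small $\varepsilon$.

*Proof:* Fix $b\ge6$ and $\delta=32^{-b}$. Let $h=0$ and $x_0=0$, and let $\zeta_k=\pm1$. The state consists of a register $\xi\in\mathbb R^b$ and a scalar $\xi^0$, with

$$\xi^1_+=u,\qquad\xi^{i+1}_+=\xi^i/2,\qquad\xi^0_+=(1-\phi(\xi))\operatorname{sat}(\zeta),$$

where $\operatorname{sat}$ clips to $[-1,1]$. For $\alpha\in\{1,\dots,2^b\}^b$, let $\xi_\alpha$ be the register content after the inputs $16^{-b}\alpha_1,\dots,16^{-b}\alpha_b$. These $2^{b^2}$ points are at least $2\delta$ apart. Plant $\alpha$ uses $\phi_\alpha=(\delta-\|\xi-\xi_\alpha\|)^+$, so the sets $\{\phi_\alpha>0\}$ are disjoint. Both assumptions hold with $g=0$ and $\mathcal K=0$.

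On plant $\alpha$, repeating its input sequence is a policy in $\Pi_2$ with cost at most $1-\delta/b+3\cdot64^{-b}\le1-\delta/(2b)$. Take $\varepsilon=\delta/(4b)$. Since $(1-\phi_\alpha)^2\ge1-2\delta$, an $\varepsilon$-optimal controller must visit $\{\phi_\alpha>0\}$ with lower mean frequency at least $1/(8b)$. The outputs carry no information, so one controller can do this for at most $8b$ values of $\alpha$.

Fix the seed and the noises. A training run of $t$ steps on the plant with $\phi=0$ visits at most $t$ of the sets $\{\phi_\alpha>0\}$. For every other $\alpha$, training produces the same data and the same controller. The success probability, averaged over $\alpha$, is therefore at most $(t+8b)2^{-b^2}$. Since $b$ is of order $\log(1/\varepsilon)$, the claim follows. ∎

## VI. Discussion and Concluding Remarks

Control and estimation metrics of the kind used in [1] certify more than stability. With noisy actuators and sensors, they imply that near-optimal output feedback can be learned without a model, at a sample cost independent of the state dimension. No separation between estimation and control is assumed, so the competing policies may use their inputs to gather information.

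The results have limits. They concern time-invariant, discrete-time plants. The exponent in Theorem 2 is large and has not been optimized. The dynamic program (20) has dimension $O(\log(1/\varepsilon))$ regardless of $n$, but we do not claim that it can be solved in polynomial time. Finally, the bound from Theorem 3 is independent of $n$ but not polynomial in $1/\varepsilon$. A polynomial bound for the unrestricted optimum would follow if $J_R^*=J^*$ for some $R$ determined by $\kappa,\lambda,m,p$, which we leave open.
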